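# How Many Matches Does Event Timing Need? Small-Group Bias under Censoring and Cure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double variable importance matching estimates effects on cure probability and on event timing from two matched groups of the same size $K$. We ask how large $K$ must be for each effect. Suppose a subject is observed event-free to the horizon with probability at least $\epsilon$ and is non-cured with probability at least $\eta$. The least worst-case bias of any estimator decays at exponential rate about $2\sqrt{\epsilon}$ per match for cure, but only about $2\sqrt{\epsilon\eta}$ for timing. The matched Kaplan–Meier estimator of timing can have bias of order $1/K$. We give an asymptotically equivalent estimator whose bias is exponentially small and is exactly a moment sequence in $K$. Extrapolating this sequence attains the optimal rate. For both effects, we also give a necessary and sufficient group size for consistent estimation from many matched sets.

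## 1 Introduction

A treatment can prevent a relapse or change when it occurs. Li, Lanners and Engelhard (2026) separate these effects by giving each its own matching distance. They compute Kaplan–Meier estimates in groups of 35 to 100 neighbors, using one group size for both effects, and prove consistency as that size grows.

Averaging over patients reduces the noise of small groups but leaves their bias. How much of that bias is unavoidable, and is it the same for the two effects?

One might expect a group to be large enough once it contains a few events and a few subjects followed to the horizon. For timing this is false. The two probabilities multiply, giving the following orders of group size.

| Group size needed for small bias | Cure | Timing |
|---|---|---|
| Estimates confined to the effect's natural range | $1/\epsilon$ | $1/(\epsilon\eta)$ |
| Arbitrary estimates | $1/\sqrt{\epsilon}$ | $1/\sqrt{\epsilon\eta}$ |

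This paper (1) constructs a timing estimator with exponentially small bias under arbitrary independent censoring; (2) represents that bias exactly; (3) determines the required group sizes, with sharp leading constants for arbitrary estimators; and (4) characterizes when average effects can be estimated consistently.

## 2 Literature Review

Variable importance matching is due to Lanners et al. (2023). Without censoring, a fixed number of matches can suffice for an average effect (Abadie and Imbens, 2006).

**Bias of Kaplan–Meier Estimators.** Chen et al. (1982) compute exact moments under proportional censoring. Mauro (1985) gives the sign of the bias of Kaplan–Meier integrals, Zhou (1988) an exponential bound, and Stute (1994) an exact formula. Stute and Wang (1994) study the jackknife. These results concern linear functionals of the curve. The mean event time of the non-cured is a ratio, for which Dobler and Musta (2023) develop large-sample inference. We know of no earlier minimax bias result for this ratio.

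**Polynomial Methods for Small Strata.** The closest causal work treats uncensored outcomes. Lee and Weidner (2021) build bounds from polynomials in the propensity score, and Zeng et al. (2024) prove lower bounds with many strata.

We borrow the moment-matching method of Lepski et al. (1999) and Wu and Yang (2016). Our extrapolation is a generalized jackknife (Schucany et al., 1971) with Chebyshev weights, as in the series acceleration of Cohen et al. (2000). Converting an interlacing product into a positive measure is the Markov–Krein correspondence (Kerov, 1998). The main new step is to obtain such a measure for the timing ratio.

## 3 Setup and Estimands

Fix a horizon $H$, a covariate value and a treatment arm. Let the event time $T$ and censoring time $C$ be independent, with arbitrary laws on $(0,\infty]$. We observe
$$Y=\min(T,C,H),\qquad \delta=\mathbb I(T\le C,\ T<H),$$
with joint law $P$. Define
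$$S=\Pr(T\ge H),\quad \phi=1-S,\quad m=\mathbb E[T\mid T<H],\quad r=\Pr(Y=H).$$
Following Li et al., the effect on **cure probability** is $\pi=S_1-S_0$, and the effect on **conditional mean event time** is $\Delta=m_1-m_0$. Subscripts here denote arms.

### 3.1 Assumptions and Minimax Bias

A *matched set* consists of $K$ independent observations from each arm's law. Thus matching is exact, except in Corollary 1(iii). Censoring may depend on arm and covariates, as the identifying assumptions of Li et al. allow.

For $0<\epsilon,\eta\le1/3$, let
$$\mathcal P(\epsilon,\eta)=\{P:r\ge\epsilon,\ \phi\ge\eta\}.$$
Taking the infimum over all bounded functions $\psi$ of a matched set, define
$$B_K^{\rm time}=\inf_\psi\ \sup_{P_0,P_1\in\mathcal P(\epsilon,\eta)}|\mathbb E\psi-\Delta|.$$
Define $B_K^{\rm cure}$ likewise for $\pi$, over the larger class that requires only $r\ge\epsilon$.

### 3.2 The Kaplan–Meier Plug-In

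Let $\tilde m_K$ be $m$ evaluated at the Kaplan–Meier curve of one arm, with any value in $[0,H]$ if there are no events. This is the estimator of Li et al.

For $0<t_1<t_2<t_3<H$, consider the following *early–late model*. The event occurs at $t_1$ with probability $\eta$. Otherwise it occurs at $t_3$ with probability $h$, and never with probability $1-h$. Follow-up is complete with probability $G>0$ and otherwise ends at $t_2$.

**Proposition 1.** In this model, with $0<h<1$,
$$\mathbb E\tilde m_K-m=-(t_3-t_1)\frac{\eta(1-\eta)h(1-h)}{K\phi^3}\Big(\frac1G-1\Big)+o(1/K).$$

## 4 Methodology

### 4.1 Relaying Follow-Up Between Matches

When one match is censored, another who is still at risk can take over. This is Efron's (1967) redistribution to the right, read sequentially. To condition on being non-cured, we restart whenever follow-up reaches the horizon.

> **Algorithm 1: Relay with restarts.** Set a clock $c=0$. Read subjects one at a time, skipping any with $Y\le c$. For a subject with $Y>c$:
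>
> 1. If $\delta=1$, stop and return $Y$.
> 2. If $\delta=0$ and $Y<H$, set $c=Y$.
> 3. If $Y=H$, reset $c=0$.
>
> If the subjects run out, return $H$.

For $0\le k\le K$, let $\hat m_k$ be the average output over all ordered $k$-tuples of distinct subjects in the arm. In particular, $\hat m_0=H$. Averaging over randomly sampled tuples gives the same expectation.

A *lap* runs until a stop or a reset. Let $\hat S_k$ be the fraction of tuples whose first lap does not stop at an event. In a randomly ordered sample, each subject accepted in the first lap is uniform among those with $Y>c$. By Efron's construction, $\hat S_k$ is therefore the Kaplan–Meier cure estimate averaged over subsets of size $k$, with the last value carried forward.

### 4.2 Extrapolating in the Group Size

Put $\gamma=\epsilon\eta$ for timing and $\gamma=\epsilon$ for cure. Choose positive integers $L,q$ with $Lq\le K$, and let $\beta=(1-\gamma)^q$. With $\mathsf T_L$ the Chebyshev polynomial, write
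$$R(x)=\frac{\mathsf T_L(2x/\beta-1)}{\mathsf T_L(2/\beta-1)}=\sum_{j=0}^Lc_jx^j. \tag{1}$$
The extrapolated estimators are $\sum_jc_j\hat m_{jq}$ and $\sum_jc_j\hat S_{jq}$. Effects are estimated by differences between arms.

## 5 Theoretical Results

All proofs are in the supplementary materials. Throughout,
$$\rho(x)=\frac{1-\sqrt x}{1+\sqrt x}.$$

### 5.1 Exact Bias of the Relay

**Theorem 1.** Let $r,\phi>0$. There is a nonnegative measure $\mu$ on $[r\phi,1]$, of mass $H-m$, such that for every $k\ge0$,
$$\mathbb E\hat m_k-m=\int(1-y)^k\,d\mu(y). \tag{2}$$
On an infinite i.i.d. sequence, the number $N$ of subjects read satisfies $\Pr(N>k)\le(1-r\phi)^k$.

**Corollary 1.**

(i) $0\le\mathbb E\hat m_K-m\le H(1-r\phi)^K$.

(ii) Let $\hat r$ be the fraction of subjects with $Y=H$, and let $\hat\phi=1-\hat S_K$. If both are positive, then
$$|\hat m_K-\tilde m_K|\le \frac{H}{K\hat r^2\hat\phi^2}.$$

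(iii) If the matches are independent and each has a law within total variation distance $d$ of $P$, then
$$|\mathbb E\hat m_K-m|\le H(1-r\phi)^K+\frac{Hd}{r\phi}.$$

The relay thus removes the $1/K$ bias of Proposition 1 without changing the limit distribution at scale $K^{-1/2}$. It needs no knowledge of $\epsilon$ or $\eta$.

### 5.2 Optimal Group Size

We first give the benchmark for cure.

**Theorem 2a (Cure).** $B_K^{\rm cure}=(1-\epsilon)\rho(\epsilon)^K$.

**Theorem 2b (Timing).** Let $\kappa=\epsilon\eta/\{(1-\epsilon)(1-\eta)\}$. For every $K\ge1$,
$$H(1-\eta)(1-\kappa)\rho(\kappa)^K\le B_K^{\rm time}\le4H\rho(\epsilon\eta)^K.$$
Among estimators with values in $[-H,H]$, the minimax bias lies between $He^{-450(1+\epsilon\eta K)}$ and $H(1-\epsilon\eta)^K$. Both lower bounds hold even if events are *observed* with probability at least $\eta$.

Since $-\log\rho(x)\sim2\sqrt x$ as $x\to0$, we obtain the leading constants.

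**Corollary 2.** As $\epsilon,\eta,\alpha\to0$, the smallest group sizes giving $B_K^{\rm cure}\le\alpha$ and $B_K^{\rm time}\le\alpha H$ satisfy
$$K_{\rm cure}\sim\frac{\log(1/\alpha)}{2\sqrt\epsilon},\qquad K_{\rm time}\sim\frac{\log(1/\alpha)}{2\sqrt{\epsilon\eta}}.$$

### 5.3 Averaging over Matched Sets

Extrapolation increases variance, which the next result takes into account. Consider $n$ independent matched sets, each with its own pair of laws in the relevant class. The target is the average of their effects. An estimator is *uniformly consistent* if its worst-case mean absolute error tends to zero. The horizon is fixed, while $K,\epsilon,\eta$ may depend on $n$.

**Theorem 3.** Let $\gamma=\epsilon\eta$ for timing and $\gamma=\epsilon$ for cure, and let $n\to\infty$.

(i) A uniformly consistent estimator exists if and only if
$$\gamma K\min(K,\log n)\to\infty.$$

(ii) Restrict to averages of a common per-set estimator with values in $[-H,H]$ for timing, or $[-1,1]$ for cure. A uniformly consistent one exists if and only if $\gamma K\to\infty$.

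Part (i) allows arbitrary pooling across sets. The necessary condition in (ii) applies to averages of the matched Kaplan–Meier estimates.

## 6 Worked Example

Take $K=35$ and $H=10$ years, as in the leukemia analysis of Li et al. Consider a hypothetical treated arm following the early–late model with
$$(t_1,t_2,t_3)=(1,5,9),\qquad \eta=0.2,\qquad h=1/6,\qquad G=0.03.$$
Then $r=0.02$ and $m=4.2$. Give the controls the same event law and no censoring, so that both true effects are zero.

The treated group contains a late event with probability $1-0.996^{35}<0.131$, which gives $\mathbb E\tilde m_K<2.06$. Its cure estimate has bias $\frac16(0.776)(0.976)^{34}\approx0.057$. On average, exact matching therefore reports 5.7 percentage points more cure and events more than two years earlier.

Here $K\epsilon\eta=0.14$ with $\epsilon=0.02$, so the group is also too small for the unextrapolated relay. By Theorem 2a, worst-case cure bias can be reduced to $4.6\times10^{-5}$, although the estimator that does so has very large weights. By Theorem 2b, every timing estimator has worst-case bias above 19 days, whatever its variance.

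## 7 Conclusion

Cure and timing need different group sizes as well as different distances. When follow-up is sparse and events are uncommon, timing needs about $\eta^{-1/2}$ times as many matches, even with the best estimator.

The exponents in Theorem 2b agree to first order as $\epsilon,\eta\to0$. We have not determined the exact exponent for fixed values. The lower bounds do not apply when the censoring law is known or can be learned across sets.

# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Proposition 1

Let $\hat\eta,\hat h$ be the empirical hazards at $t_1,t_3$. Outside an event of exponentially small probability,
$$\tilde m_K=t_3-(t_3-t_1)w(\hat\eta,\hat h),\qquad w(\eta,h)=\frac{\eta}{\eta+(1-\eta)h}.$$
Given $\hat\eta$ and a nonempty last risk set, $\hat h$ is a binomial proportion. So the two hazards are unbiased and uncorrelated, up to exponentially small terms. Their variances are $\eta(1-\eta)/K$ and $h(1-h)/\{K(1-\eta)G\}+o(1/K)$. Their third absolute central moments are $O(K^{-3/2})$.

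The estimator is bounded, and $w$ is smooth near the truth. A second-order Taylor expansion with
$$w_{\eta\eta}=-2h(1-h)/\phi^3,\qquad w_{hh}=2\eta(1-\eta)^2/\phi^3$$
gives the result. ∎

### A.2 Proof of Theorem 1

We use a standard fact about rational functions.

**Lemma 1.** Let $f$ be a real rational function with $f(\infty)=0$. Suppose $f$ is finite and $\operatorname{Im}f\le0$ on $\operatorname{Im}s>0$. Then $f(s)=\sum_i\lambda_i/(y_i+s)$ with $y_i$ real and $\lambda_i>0$.

**Proof.** By conjugate symmetry, all poles are real. Approach a pole of order $p$ and leading coefficient $\lambda$ at angle $\theta\in(0,\pi)$. The hypothesis forces $\lambda\sin(p\theta)\ge0$ for all such $\theta$. Hence $p=1$ and $\lambda>0$. ∎

**Setup.** First suppose that $Y$ takes finitely many values $t_1<\dots<t_J<t_{J+1}=H$, and put $t_0=0$. Let $u_i$ and $v_i$ be the observed event and censoring masses at $t_i$. Put $b_i=\Pr(Y\ge t_i)$ and $a_i=b_i-u_i=b_{i+1}+v_i$. Then
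$$1=b_1\ge a_1\ge b_2\ge\dots\ge a_J\ge b_{J+1}=r. \tag{3}$$
Define
$$\Phi_j(s)=\prod_{i\le j}\frac{a_i+s}{b_i+s}.$$
The product-limit formula gives $\Phi_j(0)=\Pr(T>t_j)$.

**Step 1: The generating function.** Run the relay on an infinite i.i.d. sequence, with output $T^*$. Fix $s\ge0$ and a set $E$ of possible end times for a lap. With the clock at $t_{i-1}$, let $M$ be the number of further readings in the lap, and put
$$V_i=\mathbb E[(1+s)^{-M};\ \text{the lap ends in }E].$$
Conditioning on the next subject gives, for $i\le J+1$,
$$(b_i+s)V_i=\sum_{l=i}^J\{u_l\mathbb I(t_l\in E)+v_lV_{l+1}\}+r\,\mathbb I(H\in E).$$
Subtracting consecutive equations yields
$$(b_i+s)V_i=u_i\mathbb I(t_i\in E)+(a_i+s)V_{i+1}.$$
Therefore
$$V_1=\sum_{i\le J}(\Phi_{i-1}-\Phi_i)\mathbb I(t_i\in E)+\frac r{r+s}\Phi_J\,\mathbb I(H\in E). \tag{4}$$
Successive laps are i.i.d. Summing over the number of resets,
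$$f_j(s):=\mathbb E[(1+s)^{-N};\ T^*\le t_j]=\frac{1-\Phi_j(s)}{1-\frac r{r+s}\Phi_J(s)}. \tag{5}$$
At $s=0$, this shows that $N<\infty$ almost surely and that $T^*$ has the law of $T$ given $T<H$.

**Step 2: Positivity.** Assume $\Phi_j\not\equiv1$, since otherwise $f_j=0$. Set
$$A=\frac1{\Phi_j}-1,\qquad Q=\frac r{r+s}\frac{\Phi_J}{\Phi_j},\qquad\text{so that}\qquad\frac1{f_j}=1+\frac{1-Q}A.$$
Fix $\operatorname{Im}s>0$. The angle $\theta(y)=\arg(y+s)\in(0,\pi)$ decreases in $y$. By (3),
$$0\le\arg\Phi_j=\sum_{i\le j}\{\theta(a_i)-\theta(b_i)\}\le\theta(b_{j+1})-\theta(1)<\pi. \tag{6}$$
Lemma 1 therefore expresses $A$ as a positive combination of terms $1/(a_i+s)$ with $i\le j$. Each such $a_i$ is at least $b_{j+1}$, so
$$-\theta(b_{j+1})\le\arg A<0.$$

For the remaining factors, (3) gives $0\le\arg(\Phi_J/\Phi_j)\le\theta(r)-\theta(b_{j+1})$. Hence $-\theta(r)\le\arg Q\le-\theta(b_{j+1})$. Adding $1$ to $-Q$ strictly reduces its argument, so
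$$0<\arg(1-Q)<\pi-\theta(b_{j+1}).$$

The last two displays put $(1-Q)/A$ in the open upper half-plane. Thus $f_j$ is finite with negative imaginary part, and Lemma 1 gives
$$f_j(s)=\sum_i\frac{\lambda_i}{y_i+s},\qquad\lambda_i>0.$$

**Step 3: Location of the poles.** For real $s\notin[-1,-r\phi]$, the numerator of (5) is finite. The denominator is positive in each case:

- If $s<-1$, then $\Phi_J(s)>0$ and $r/(r+s)<0$.
- If $-r\phi<s<0$, then $0<\Phi_J(s)\le\Phi_J(0)=1-\phi$ and $0<r/(r+s)<1/(1-\phi)$.
- If $s\ge0$, then $0<\Phi_J(s)<1$ and $r/(r+s)\le1$.

So every $y_i$ lies in $[r\phi,1]$.

Now use $(y+s)^{-1}=\sum_{k\ge1}(1-y)^{k-1}(1+s)^{-k}$. Comparing coefficients in (5) and summing the tail gives
$$\Pr(N>k,\ T^*\le t_j)=\int(1-y)^k\,d\mu_j(y),$$
where $\mu_j$ has mass $\lambda_i/y_i$ at $y_i$. The case $j=J$ gives the bound on $N$. Moreover,
$$\mathbb E\hat m_k-m=\mathbb E[(H-T^*)\mathbb I(N>k)]=\sum_{j\le J}(t_{j+1}-t_j)\Pr(N>k,\ T^*\le t_j).$$
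This is (2) with $\mu=\sum_j(t_{j+1}-t_j)\mu_j$. Taking $k=0$ gives its mass.

**Step 4: General laws.** Partition $[0,H)$ into equal half-open cells. Round values of $T$ and $C$ below $H$ to their cell midpoints, and all other values to $H$. This preserves independence, $r$ and $\phi$. The conditional mean converges to $m$ as the mesh shrinks.

For any fixed $k$ subjects, fine enough rounding preserves all order relations among their times truncated at $H$. The first $k$ decisions of the relay are then unchanged. By bounded convergence, $\mathbb E\hat m_k$ and $\Pr(N>k)$ converge to their unrounded values. The measures $\mu$ have bounded mass on a fixed compact interval, so a weak subsequential limit satisfies (2) for all $k$. ∎

### A.3 Proof of Corollary 1

Part (i) follows from (2).

For (ii), run the relay on subjects drawn from the group *with* replacement. Steps 1–3 apply to the empirical law. Hence the mean output is $\tilde m_K$, and $\Pr(N\ge k)\le(1-\hat r\hat\phi)^{k-1}$.

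Deleting repeated draws gives a uniform ordering, whose mean output is $\hat m_K$. The two runs agree unless a repeat occurs by step $N$. Since $\{N\ge k\}$ depends only on the first $k-1$ draws, this has probability at most
$$\sum_{k\ge1}\frac{k-1}K(1-\hat r\hat\phi)^{k-1}\le\frac1{K\hat r^2\hat\phi^2}.$$

For (iii), fix an ordering. Independently couple each match to a draw from $P$, with disagreement probability at most $d$. The outputs differ with probability at most $d\sum_k\Pr(N\ge k)\le d/(r\phi)$. Average over orderings and apply (i). ∎

### A.4 Proof of Theorems 2a and 2b

We use Chebyshev's classical formula (Achieser, 1956). For $a>1$, the best uniform approximation of $1/(a-t)$ on $[-1,1]$ by polynomials of degree at most $L$ has error $(a-\sqrt{a^2-1})^L/(a^2-1)$. After rescaling, for $0<x<1$,
$$\min_{\deg p\le L}\ \max_{y\in[x,1]}|p(y)-x/y|=\tfrac12(1-x)\rho(x)^L. \tag{7}$$
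Also $-\log\rho(x)=2\operatorname{artanh}\sqrt x$. This is at least $2\sqrt x$, and at most $3\sqrt x$ when $x\le1/3$.

**Upper bound for timing.** Since $R(1)=1$, Theorem 1 shows that the extrapolated estimator has bias $\int R((1-y)^q)\,d\mu(y)$. On the support of $\mu$ we have $(1-y)^q\in[0,\beta]$, and
$$\max_{[0,\beta]}|R|=\frac1{\mathsf T_L(2/\beta-1)}\le2\rho(1-\beta)^L. \tag{8}$$
Take $q=1$ and $L=K$, and add the errors of the two arms. For estimators with values in $[-H,H]$, use Corollary 1(i), in which both arms' biases have the same sign.

**Upper bound for cure.** For a finitely supported law, (6) shows that $\Phi_J(s)/(\epsilon+s)$ satisfies Lemma 1. It behaves as $1/s$ at infinity. So it equals $\int(y+s)^{-1}d\omega(y)$ for a probability measure $\omega$ on $[\epsilon,1]$.

It follows that $1-\Phi_J(s)=\int\frac{y-\epsilon}{y+s}\,d\omega$. By (4), this is the generating function for a first lap ending in an event. Comparing coefficients gives
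$$S=\int\frac\epsilon y\,d\omega,\qquad\mathbb E\hat S_k-S=\int\Big(1-\frac\epsilon y\Big)(1-y)^k\,d\omega. \tag{9}$$
Step 4 extends (9) to all laws. Thus $\mathbb E\hat S_k=\int p_k\,d\omega$, where
$$p_k(y)=(1-y)^k+\epsilon\,\frac{1-(1-y)^k}y$$
has degree exactly $k$. Expand the optimal polynomial in (7), for $x=\epsilon$ and $L=K$, as $\sum_{k\le K}w_kp_k$. Then $\sum_kw_k\hat S_k$ has absolute bias at most $\frac12(1-\epsilon)\rho(\epsilon)^K$ in each arm.

**Two hard families.** We construct laws $P^y$, affine in $y\in[\kappa,1]$, whose estimand is a constant plus or minus $D\kappa/y$.

For cure, take $\kappa=\epsilon$. Put censoring mass $1-y$ at an early time, event mass $y-\epsilon$ at a later time, and mass $\epsilon$ at $H$. Then $S=\kappa/y$, so $D=1$.

For timing, let $\ell=(1-\epsilon)(1-\eta)$ and $\kappa=\epsilon\eta/\ell\le1/4$. Use the following observed masses.

| Event at $t_1$ | Censored at $t_2$ | Event at $t_3$ | Reaches $H$ |
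|---|---|---|---|
| $\eta$ | $\ell(1-y)$ | $u=\ell(y-\kappa)$ | $\epsilon$ |

This is the early–late model with $h=u/(u+\epsilon)$ and $G=(u+\epsilon)/(1-\eta)$. It has $r=\epsilon$ and $\phi\ge\Pr(\delta=1)\ge\eta$. Since $\phi=(u+\epsilon\eta)/(u+\epsilon)$,
$$\Pr(T=t_3\mid T<H)=\frac{(1-\eta)u}{u+\epsilon\eta}=(1-\eta)\Big(1-\frac\kappa y\Big).$$
Hence $D=(1-\eta)(t_3-t_1)$.

**Lemma 2.** For either family and priors $\Pi_\pm$ on $[\kappa,1]$, put
$$g=\int\frac\kappa y\,d(\Pi_+-\Pi_-),\qquad\tau=\Big\|\int(P^y)^{\otimes K}d(\Pi_+-\Pi_-)\Big\|_1.$$

(a) Some priors give $\tau=0$ and $g=(1-\kappa)\rho(\kappa)^K\ge\frac23e^{-3K\sqrt\kappa}$.

(b) For each integer $L\ge\min(K,45\kappa K)$, some priors give $\tau\le e^{-L}$ and $g\ge\frac23e^{-12\sqrt{\kappa KL}}$.

**Proof.** By Hahn–Banach duality applied to (7), some signed measure of total mass $2$ in absolute value annihilates polynomials of degree at most $L$ and integrates $x/y$ to $(1-x)\rho(x)^L$. Its positive and negative parts are probability measures on $[x,1]$. Since $(P^y)^{\otimes K}$ has degree at most $K$ in $y$, the choice $x=\kappa$, $L=K$ proves (a). It also proves (b) when $L\ge K$.

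If $45\kappa K\le L<K$, let $b=L/(15K)$. Take the two measures for $x=\kappa/b\le1/3$ and scale them to $[\kappa,b]$. Then
$$g=(1-\kappa/b)\rho(\kappa/b)^L\ge\tfrac23e^{-3\sqrt{15\kappa KL}}\ge\tfrac23e^{-12\sqrt{\kappa KL}}.$$
Write $P^y=P^\kappa+z(P^1-P^\kappa)$, where $z=(y-\kappa)/(1-\kappa)\in[0,b]$. The coefficient of $z^j$ in $(P^y)^{\otimes K}$ has norm at most $\binom Kj2^j$. Terms with $j\le L$ cancel between the priors, so
$$\tau\le\sum_{j>L}\binom Kj(2b)^j\le\sum_{j>L}(2e/15)^j\le e^{-L}.\qquad∎$$

**Lower bounds for arbitrary estimators.** Use Lemma 2(a). Draw the treated law from $\Pi_\pm$ and, independently, the control law from $\Pi_\mp$. Both choices give the same distribution of data, while their mean effects differ by $2Dg$. Every estimator therefore has worst-case bias at least $Dg$. For timing, let $t_3-t_1\uparrow H$.

**Lower bounds within the natural range.** Rescale to $H=1$ and take $t_3-t_1=3/4$, so that $D\ge1/2$ in both families. Fix the control law and use Lemma 2(b) with $L=\lceil200(1+\kappa K)\rceil$. Then $12\sqrt{\kappa KL}\le0.85L$. An estimator with $|\psi|\le1$ has worst-case bias at least
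$$\tfrac12(Dg-\tau)\ge\tfrac12\big(\tfrac13e^{-0.85L}-e^{-L}\big)\ge e^{-L}\ge e^{-450(1+\gamma K)}, \tag{10}$$
where the last step uses $\kappa\le9\gamma/4$. ∎

### A.5 Proof of Theorem 3

Rescale to $H=1$.

**Sufficiency in (i).** Average the extrapolated effect estimates, with
$$L=\min(K,\lceil\tfrac14\log n\rceil),\qquad q=\lfloor K/L\rfloor.$$
Then $1-\beta\ge\frac12\min(1,q\gamma)\ge\frac14\min(1,\gamma K/L)$. By (2), (8) and (9), the absolute bias is at most
$$4\exp\{-\min(L,\sqrt{\gamma KL})\}.$$
The hypothesis implies $L\to\infty$ and $\gamma KL\to\infty$, so the bias vanishes.

The roots of $R$ are $\beta\xi_i$, where $\xi_i\in(0,1)$ are the roots of $\mathsf T_L(2x-1)$. Its coefficients therefore alternate in sign, and
$$\sum_j|c_j|=\prod_i\frac{1+\beta\xi_i}{1-\beta\xi_i}\le\prod_i\frac{1+\xi_i}{1-\xi_i}=|\mathsf T_L(-3)|\le6^L.$$
The standard deviation of the average is at most $6^L/\sqrt n$. This tends to zero because $\log6<2$.

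**Necessity in (i).** Suppose $\gamma K\min(K,\log n)$ is bounded along a subsequence, and put $L=\lceil2\log n\rceil$. Where $K\le L$, the quantity $\kappa K^2$ is bounded and we use Lemma 2(a). Where $K>L$, the quantity $\kappa KL$ is bounded and Lemma 2(b) applies for large $n$. In both cases $g$ is bounded away from zero and $n\tau\to0$.

Fix the control laws, and draw the $n$ treated laws independently from $\Pi_+$ or from $\Pi_-$, with $D\ge1/2$. The two distributions of the data are within total variation distance $n\tau/2$. The means of the target differ by $Dg$, and its standard deviation under either prior is at most $n^{-1/2}$. By the two-point inequality, every estimator has worst-case mean absolute error at least
$$\tfrac12Dg(1-n\tau/2)-n^{-1/2},$$
which stays bounded away from zero.

**Part (ii).** If $\gamma K\to\infty$, average the between-arm differences of $\hat m_K$ or $\hat S_K$. The bias is at most $(1-\gamma)^K$ and the standard deviation is at most $n^{-1/2}$.

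Conversely, give all sets the same pair of laws. The mean absolute error of an average is at least the absolute per-set bias. By (10), its worst case stays bounded away from zero along any subsequence on which $\gamma K$ is bounded. ∎
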